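\documentclass{article}

\usepackage{amsmath, amssymb, amsthm, fullpage, parskip}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Proof of the Measurement Bound for\\ Exact Recovery of Group Sparse Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rao, Recht and Nowak showed that a signal whose support meets $k$ of $M$ possibly overlapping groups, each of size at most $B$, is recovered by convex programming from $(\sqrt{2\log(M-k)}+\sqrt{B})^2k+kB$ Gaussian measurements. Their argument rests on Gordon's escape theorem, and through it on a min-max comparison of Gaussian processes. We give a short proof that uses neither. Recovery can fail only if a single Gaussian vector falls in a convex set independent of it, and the concentration inequality for Lipschitz functions shows that this is unlikely. The number of measurements is unchanged, the groups remain arbitrary, and the bound on the failure probability is smaller than the one the original argument gives.
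\end{abstract}

\section{Introduction}

A sparse signal can be recovered from far fewer linear measurements than it has coordinates, and the saving grows when its non-zero coordinates come in known groups. Rao, Recht and Nowak \cite{rrn} quantified this for the overlapping group lasso of \cite{jacob}. When $k$ of $M$ groups are active and no group has more than $B$ elements, they found that
\begin{equation}\label{eq:N}
N=\big(\sqrt{2\log(M-k)}+\sqrt{B}\big)^2k+kB
\end{equation}
Gaussian measurements suffice, however the groups overlap.

We know of two earlier routes to a bound of this form:
\begin{itemize}
\item In \cite{rrn}, the authors estimate the distance from a Gaussian vector to the normal cone at the signal. Cone duality \cite{venkat} turns this into a bound on the Gaussian width of the tangent cone, and Gordon's escape theorem \cite{gordon,venkat} turns the width into a recovery guarantee. The last step combines Gordon's min-max comparison inequality with Gaussian concentration. Later estimates for disjoint groups \cite{foygel} are also estimates of the width, and so leave this step in place.
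\item In \cite{cr}, Cand\`es and Recht avoid Gordon's theorem by analyzing the least squares dual certificate of \cite{fuchs}; see also \cite{ayaz} for $B=1$. They use decomposability of the norm, the law of an entry of an inverse Wishart matrix, a $\chi^2$ tail bound and Gaussian concentration. Their Theorem 3.1 treats disjoint groups. It asks for $(1+\epsilon)k(\sqrt{2\log M}+\sqrt B)^2+kB$ measurements, and bounds the failure probability by $M^{-\epsilon/4}+M^{-\epsilon^2/(8+8\epsilon)}$.
\end{itemize}

Of the tools just listed, we keep only Gaussian concentration, which both routes already need. From it we show, for arbitrary groups, that $n\ge N$ measurements fail with probability at most $\exp(-\frac12(\sqrt{n-kB}-\sqrt{N-kB})^2)$. Each term of (\ref{eq:N}) has its own role. Fewer than $kB$ measurements are spent on eliminating all active directions but one. The others make the image of that direction too long to be reproduced by the inactive groups.

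Several ingredients are borrowed. The vector $v$ and the function $t$ below play the same parts as in \cite{rrn}, where a maximum is also bounded by a sum of exponentials. The elimination step is the geometry underlying the certificate of \cite{cr} (see their footnote 1). Controlling the size of a convex set by its mean width goes back to Urysohn, and was applied to random sections by Milman \cite{milman}. The averaging in Lemma \ref{lem:avg} is Hoeffding's device for $U$-statistics \cite[Section 5]{hoeffding}, with rotations in place of permutations. Our contribution is to use these to bound the Gaussian measure of the failure set directly, without asking any particular certificate to succeed.

Section \ref{sec:prelim} recalls the convex program and the concentration inequality. Section \ref{sec:main} contains the proof, followed by remarks on its scope. Section \ref{sec:conc} concludes.

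\subsection{Notations}

The family $\G$ consists of $M$ subsets of $\{1,\dots,p\}$, each of size at most $B$. We assume that they cover $\{1,\dots,p\}$, since a coordinate outside all groups plays no part in the program. The signal $x^\star\in\R^p$ is fixed. Following the formal definition in \cite{rrn}, its active groups are
\[
\G^\star=\{G\in\G: G\cap\supp(x^\star)\neq\emptyset\},\qquad k=|\G^\star|,\qquad 1\le k<M.
\]
Their union is $S$, so $\supp(x^\star)\subset S$ and $|S|\le kB$. We abbreviate
\[
a=\sqrt{2\log(M-k)},\qquad b=\sqrt B,\qquad\text{so that}\qquad N=k(a+b)^2+kB.
\]
For an index set $I$, the space of vectors supported in $I$ is $\R^I$, and $x_I$ is the orthogonal projection of $x$ onto it. The Euclidean norm is $\|\cdot\|$. A vector or matrix is \emph{standard Gaussian} if its entries are independent with law $\mathcal N(0,1)$. The measurement matrix $\Phi$ is $n\times p$ and standard Gaussian.

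\section{Preliminaries}\label{sec:prelim}

\subsection{The atomic norm}

The overlapping group lasso norm and its dual are
\[
\|x\|_\A=\min\Big\{\sum_{G\in\G}\|x^G\| : x=\sum_{G\in\G}x^G,\ x^G\in\R^G\Big\},
\qquad
\|u\|_\A^*=\max_{G\in\G}\|u_G\|.
\]
The second formula holds because the unit ball of $\|\cdot\|_\A$ is the convex hull of the Euclidean unit balls of the spaces $\R^G$. Exact recovery means that $x^\star$ is the unique solution of
\begin{equation}\label{eq:prog}
\min_{x\in\R^p}\ \|x\|_\A\quad\text{s.t.}\quad \Phi x=\Phi x^\star.
\end{equation}

Choose $v$ with $\|v\|_\A^*\le1$ and $\langle v,x^\star\rangle=\|x^\star\|_\A$. Both properties survive if we set $v$ to zero outside $\supp(x^\star)$, and we do so. Then
\begin{equation}\label{eq:v}
v_G=0\ \text{ for } G\notin\G^\star,\qquad 0<\|v\|^2\le\sum_{G\in\G^\star}\|v_G\|^2\le k.
\end{equation}
With $e=v/\|v\|$ and $W=\{w\in\R^S:\langle w,e\rangle=0\}$, we have the orthogonal decomposition
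\begin{equation}\label{eq:split}
\R^p=W\oplus\R e\oplus\R^{S^c},\qquad \dim W\le kB-1.
\end{equation}

\subsection{Gaussian concentration}

We quote one textbook inequality.

\begin{proposition}[{\cite[Theorem 5.5]{blm}}]\label{prop:conc}
If $g\in\R^d$ is standard Gaussian and $f:\R^d\to\R$ is $1$-Lipschitz, then for all real $\lambda$,
\[
\E\, e^{\lambda f(g)}\le \exp\big(\lambda\,\E f(g)+\lambda^2/2\big).
\]
\end{proposition}

Expanding at $\lambda=0$ shows that $f(g)$ has variance at most $1$. Since $\E\|g\|^2=d$, this gives the familiar bounds $\sqrt{d-1}\le\E\|g\|\le\sqrt d$.

\section{Gaussian Measure of the Failure Set of the Group Sparsity Norm}\label{sec:main}

The inactive groups enter through a compact convex set $K\subset\R^{S^c}$ and a function $t$ on $\R^{S^c}$:
\[
K=\Big\{\sum_{G\notin\G^\star}y^G : y^G\in\R^{G\setminus S},\ \sum_{G\notin\G^\star}\|y^G\|\le1\Big\},
\qquad
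t(u)=\max_{G\notin\G^\star}\|u_{G\setminus S}\|.
\]
By the Cauchy--Schwarz inequality, $\langle u,y\rangle\le t(u)$ for all $y\in K$.

Here is the main theorem of \cite{rrn}, with an explicit probability.

\begin{theorem}\label{thm:main}
If $n\ge N=(\sqrt{2\log(M-k)}+\sqrt B)^2k+kB$, then $x^\star$ is the unique solution of (\ref{eq:prog}) with probability at least $1-e^{-\lambda^2/2}$, where
\[
\lambda=\sqrt{n-kB}-\sqrt{N-kB}\ \ge\ \sqrt n-\sqrt N.
\]
\end{theorem}

The proof uses one deterministic lemma and one probabilistic lemma.

\begin{lemma}\label{lem:det}
If $\Phi$ is injective on $W$ and $\Phi e\notin\Phi(W+\sqrt k\,K)$, then $x^\star$ is the unique solution of (\ref{eq:prog}).
\end{lemma}

\begin{proof}
Suppose that $\Phi x=\Phi x^\star$ and $\|x\|_\A\le\|x^\star\|_\A$. By (\ref{eq:split}), we can write $x-x^\star=w-\alpha e+x_{S^c}$ with $w\in W$ and $\alpha\in\R$, so that
\[
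\alpha\,\Phi e=\Phi(w+x_{S^c}).
\]
Let $x=\sum_G x^G$ attain $\|x\|_\A$. Since $v$ vanishes on inactive groups, $\langle v,x\rangle\le\sum_{G\in\G^\star}\|x^G\|$. Hence
\[
\sum_{G\notin\G^\star}\|x^G\|\le\|x\|_\A-\langle v,x\rangle\le\langle v,x^\star-x\rangle=\alpha\|v\|.
\]
Thus $\alpha\ge0$. Only inactive groups contribute to $x_{S^c}$, so (\ref{eq:v}) gives $x_{S^c}\in\alpha\sqrt k\,K$. If $\alpha>0$, then $\Phi e\in\Phi(W+\sqrt k\,K)$, which is excluded. So $\alpha=0$, $x_{S^c}=0$ and $\Phi w=0$. Injectivity gives $w=0$, that is, $x=x^\star$.
\end{proof}

\begin{lemma}\label{lem:avg}
Let $\Psi:\R^{S^c}\to\R^m$ be standard Gaussian, and put $\tau(\Psi)=\E_\theta\, t(\Psi^T\theta)$, where $\theta$ is uniform on the unit sphere of $\R^m$. Then
\[
\E\, e^{\beta\tau(\Psi)}\le e^{\beta(a+b)}\qquad\text{for }0\le\beta\le am.
\]
\end{lemma}

\begin{proof}
For a standard Gaussian $g\in\R^{S^c}$, Proposition \ref{prop:conc} and the identity $M-k=e^{a^2/2}$ give
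\begin{equation}\label{eq:one}
\E\, e^{a t(g)}\le\sum_{G\notin\G^\star}\E\, e^{a\|g_{G\setminus S}\|}\le(M-k)\,e^{ab+a^2/2}=e^{a(a+b)}.
\end{equation}
Let $U=(\theta_1,\dots,\theta_m)$ be a uniformly random orthonormal basis of $\R^m$, independent of $\Psi$. Then
\[
\E\, e^{am\tau(\Psi)}
\stackrel{(i)}{=}\E_\Psi\exp\Big(\E_U\sum_{i=1}^m a\,t(\Psi^T\theta_i)\Big)
\stackrel{(ii)}{\le}\E_U\E_\Psi\prod_{i=1}^m e^{a t(\Psi^T\theta_i)}
\stackrel{(iii)}{\le}e^{am(a+b)}.
\]
Here (i) holds because each $\theta_i$ is uniform on the sphere, and (ii) is Jensen's inequality. For fixed $U$ the vectors $\Psi^T\theta_i$ are independent and standard Gaussian, so (iii) follows from (\ref{eq:one}). This is the case $\beta=am$. Smaller $\beta$ follow from the concavity of $s\mapsto s^{\beta/(am)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Intuition}: Once $\Phi W$ is projected out, failure puts a Gaussian vector of length about $\sqrt{n-kB}$ inside an independent set that extends at most about $\sqrt k(a+b)$ in an average direction. The distance from the vector to the set then has mean at least about $\lambda$. Being Lipschitz, it is rarely zero.

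If $M-k=1$, then $p\le(k+1)B\le2kB=N\le n$, so $\Phi$ is almost surely injective and we are done. Assume $M-k\ge2$, so that $a>1$. Put $m=n-kB+1$. Then
\[
\lambda=\sqrt{m-1}-\sqrt k\,(a+b)\ge0.
\]
In particular $\lambda$ and $\sqrt k$ are both at most $\sqrt m$, and so $\lambda\sqrt k\le am$.

The restrictions of $\Phi$ to the three summands in (\ref{eq:split}) are independent. Condition on the restriction to $W$, which is almost surely injective because $\dim W<n$. Since $\dim W\le n-m$, there is an $m\times n$ matrix $Q$ with orthonormal rows such that $Q\Phi W=\{0\}$. Then
\[
z=Q\Phi e\qquad\text{and}\qquad\Psi=Q\Phi|_{\R^{S^c}}
\]
are independent and standard Gaussian. By Lemma \ref{lem:det}, recovery fails only if $z$ lies in the set $D=\sqrt k\,\Psi K$.

The direction $\theta=z/\|z\|$ is uniform on the sphere, and every $y\in K$ satisfies
\[
\|z-\sqrt k\,\Psi y\|\ge\langle\theta,z-\sqrt k\,\Psi y\rangle\ge\|z\|-\sqrt k\,t(\Psi^T\theta).
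\]
Minimizing over $y$ and averaging over $z$, we get
\begin{equation}\label{eq:mean}
\E_z\dist(z,D)\ge\sqrt{m-1}-\sqrt k\,\tau(\Psi).
\end{equation}
Therefore
\begin{align*}
\Prob(z\in D)
&\le\E_\Psi\E_z\, e^{-\lambda\dist(z,D)}\\
&\stackrel{(i)}{\le}\E_\Psi\exp\big(\lambda^2/2-\lambda\,\E_z\dist(z,D)\big)\\
&\stackrel{(ii)}{\le}\exp\big(\lambda^2/2-\lambda\sqrt{m-1}\big)\,\E\, e^{\lambda\sqrt k\,\tau(\Psi)}\\
&\stackrel{(iii)}{\le}\exp\big(\lambda^2/2-\lambda\sqrt{m-1}+\lambda\sqrt k\,(a+b)\big)=e^{-\lambda^2/2}.
\end{align*}
Step (i) is Proposition \ref{prop:conc} for the $1$-Lipschitz function $\dist(\cdot,D)$, step (ii) is (\ref{eq:mean}), and step (iii) is Lemma \ref{lem:avg} with $\beta=\lambda\sqrt k$.
\end{proof}

\subsection{Remarks}

Nothing is lost in the probability. Inserting the squared width bound $N$ of \cite{rrn} into the escape theorem of \cite{venkat} bounds the failure probability by $\exp(-\frac12(\mu_n-\sqrt N)^2)$, provided that $\mu_n\ge\sqrt N$. Here $\mu_n<\sqrt n$ is the mean length of a standard Gaussian vector in $\R^n$. Since $\lambda\ge\sqrt n-\sqrt N$, the bound of Theorem \ref{thm:main} is smaller for every such $n$.

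It matters that $k$ counts all groups meeting the support, as it does in the definition of $\G^\star$ in \cite{rrn}. The theorem would be false if $k$ were only the number of groups needed to cover the support. Take the groups $\{1,j\}$ for $2\le j\le p$, and $x^\star=(1,0,\dots,0)$, which one group covers. The triangle inequality in the plane gives $\|x\|_\A^2\ge x_1^2+(\sum_{j\ge2}|x_j|)^2$, and splitting $x_1$ in proportion to the $|x_j|$ gives equality. If $n<p$, then almost surely some $h\in\ker\Phi$ has $h_1=-1$, and
\[
\|x^\star+\eta h\|_\A^2=1-2\eta+O(\eta^2)<1
\]
for small $\eta>0$. So $p$ measurements are needed, whereas (\ref{eq:N}) with $k=1$ is $O(\log p)$.

Our subject is the exact recovery theorem. We do not reprove the separate corollary of \cite{rrn} on noisy observations.

\subsection{Observations at the threshold}

At $n=N$, neither the escape theorem with the bound of \cite{rrn} nor Theorem \ref{thm:main} gives a nontrivial probability. The following supplement, which the proof above does not need, shows that no measurements beyond $N$ are required.

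\begin{corollary}
For every $n\ge N$, recovery fails with probability at most
\[
\exp\Big(-\frac{k}{128}\min\{B,\ 2\log(M-k)\}\Big).
\]
\end{corollary}

\begin{proof}
We may assume $M-k\ge2$. Put $c=a+b$ and $\gamma=ab/(4c)\ge\min(a,b)/8$. For a standard Gaussian $g$ of dimension at most $B$,
\[
\E\, e^{a\|g\|}\le e^{ac/2}\,\E\, e^{a\|g\|^2/(2c)}\le e^{ac/2}(1+a/b)^{B/2}\le e^{a(b-\gamma)+a^2/2}.
\]
We used, in turn, $2c\|g\|\le c^2+\|g\|^2$, the $\chi^2$ moment generating function, and $\log(1+\rho)\le\rho-\rho^2/(2+2\rho)$ at $\rho=a/b$. So (\ref{eq:one}) and Lemma \ref{lem:avg} hold with $b-\gamma$ in place of $b$. The final display in the proof of Theorem \ref{thm:main} then applies with $\lambda+\sqrt k\,\gamma$, which is still at most $\sqrt m$, in place of $\lambda$. It bounds the failure probability by $e^{-k\gamma^2/2}$.
\end{proof}

\section{Conclusion}\label{sec:conc}

The measurement bound of Rao, Recht and Nowak follows from a projection, an average over orthonormal bases, and Gaussian concentration. No comparison of Gaussian processes is needed, and neither the constants nor the probability suffer. The proof also shows why overlap is harmless: the groups are counted only in $|S|\le kB$ and in the sums (\ref{eq:v}) and (\ref{eq:one}), and none of these estimates asks them to be disjoint.

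\end{document}
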